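# The limits of stagewise rerandomization in split-plot designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A split-plot design draws its whole-plot and subplot allocations independently. Shi, Zhao and Liu improved the Horvitz–Thompson and Hájek estimators by accepting or rejecting the two allocations jointly. We show that part of this gain cannot be obtained by improving the stages separately. Let the subplot stage be any rerandomization whose acceptance probability is not exponentially small in the number of whole plots. Let the whole-plot stage be an independent rerandomization of the same kind, or any independent design with bounded worst-case variance inflation. Under fourth-moment conditions, both estimators then retain an explicit, independent normal error. With constant treatment effects, this error is the entire asymptotic error of the Hájek interaction estimator under classic randomization. We also find the smallest covariate imbalance in the interaction contrast that an additional joint acceptance step can achieve. For large whole plots, under spectral conditions on the whole-plot design, we find the exact exponential rate of rejection needed to do without that step. A sharp finite-sample bound covers independent stages that preserve each whole plot's assignment law.

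## 1 Introduction

Split-plot experiments assign one factor to whole plots and another to the subplots within them. Their design-based analysis was developed by Zhao et al. (2018), Mukerjee and Dasgupta (2022), and Zhao and Ding (2022). It uses the independence of the two randomizations, which also lets them be carried out at different times or by different teams.

Rerandomization discards allocations with poor covariate balance (Morgan and Rubin, 2012; Li et al., 2018). With increasingly strict criteria, it can match the precision of regression adjustment (Li and Ding, 2020; Wang and Li, 2022). A version exists for each stage of a split-plot design: Lu et al. (2023) treated cluster randomization, and Wang et al. (2023) treated stratified randomization. Shi, Zhao and Liu (2022), henceforth SZL, instead applied one Mahalanobis criterion to both allocations. With $L$ covariates and acceptance probability $\pi$, their scheme multiplies the explained covariance by a factor $r_{3L}(\pi)$ of order $\pi^{2/(3L)}$.

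The SZL scheme makes the stages dependent, and it draws its candidates from the classic randomizations. This raises two questions. Could good designs for the individual stages give the same gain without dependence? If they supply the candidates for a joint acceptance step, how far can $r_{3L}(\pi)$ be lowered?

We answer both questions for the unadjusted estimators. Their error has a term that is bilinear in the two allocations, which we call the *cross term*. Let $W$ be the number of whole plots.

Theorem 1 is a convolution theorem for a class of designs that we call *separable*. The class contains every independent pair of stagewise rerandomizations with acceptance probabilities $e^{-o(W)}$. It also permits matched whole plots and a limited exchange of information between the stages. Under fourth-moment conditions, a separable design can only add independent noise to the cross term, even if the designer knows every potential outcome.

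Theorem 2 shows that a further joint step with acceptance probability $\pi$ can reduce the imbalance in the cross term by the factor $r_L(\pi)$, of order $\pi^{2/L}$, and by no more. Theorem 3 gives the exact exponential acceptance rate needed with independent stages, for large whole plots and whole-plot designs with bounded, convergent spectra. Theorem 4 gives a sharp finite-sample trade-off for independent stages that preserve each whole plot's assignment law.

Other work on multiple factors or stages lets the criterion see all the allocations. This includes factorial rerandomization (Branson et al., 2016; Li et al., 2020; Han and Deng, 2026) and rerandomization after rejective sampling (Yang et al., 2023). The lower bounds of Armstrong (2022) and Cytrynbaum (2026) arise from unexplained variation and from covariate dimension, respectively. Ours applies even when a single covariate predicts the outcomes exactly and linearly.

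The closest mathematical work concerns the Gap-Hamming problem in communication complexity. Chakrabarti and Regev (2012, Theorem 3.1) showed that most projections of a large set in Gaussian space are close to mixtures of translated normals. They deduced that independent vectors from large subsets of the cube have an anti-concentrated inner product; see also Vidick (2012) and Sherstov (2012). Rao and Yehudayoff (2022) bounded its point probabilities.

The idea that independent selection cannot concentrate an inner product is due to this literature. Those results concern Gaussian or two-valued coordinates, with both vectors ranging over exponentially large sets. Theorem 1 restricts the entropy of one stage only, and allows unequal and growing whole plots. It also makes the normal term independent of all other terms in the error, which is needed to bound the risk of an estimator. Its proof applies the coupling of Marton (1986) twice.

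We write $\mathrm{KL}$ for relative entropy and $\mathcal H$ for entropy, both with natural logarithms. For a symmetric matrix $Q$, let $\|Q\|$, $Q_+$ and $|Q|$ be its operator norm, positive part and absolute value. Matrix inequalities are in the positive semi-definite order. Let $\chi^2_{k,\pi}$ be the $\pi$ quantile of $\chi^2_k$, and put
$$
r_k(\pi)=\pi^{-1}\operatorname{pr}(\chi^2_{k+2}\le\chi^2_{k,\pi}),\qquad j(t)=t-1-\log t ,
$$
so that $r_k(1)=1$. Limits are taken as $W\to\infty$ with $L$ fixed. All proofs are in the supplementary material.

## 2 Review of the split-plot design

There are $N$ subplots in $W$ whole plots of sizes $M_w$. Put $\bar M=N/W$ and $\alpha_w=M_w/\bar M$. Whole plot $w$ receives level $A_w\in\{0,1\}$ of factor A. Its subplots receive levels $B_w\in\{0,1\}^{M_w}$ of factor B, with exactly $M_{wb}=q_{wb}M_w$ of them at level $b$. A *design* is a law of $(A,B)$.

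The classic design is $P_0=\mu_0\otimes\nu_0$. Here $\mu_0$ is uniform on the allocations with $Wp_a$ whole plots at level $a$. Under $\nu_0$, the $B_w$ are independent and uniform. A subscript $0$ marks moments under $P_0$.

The potential outcomes $Y_{ws}(z)$, $z=(ab)$, are fixed, with whole-plot means $\bar Y_w(z)$ and overall mean $\bar Y(z)$. The main effects and interaction are
$$
\tau=(\tau_{\rm A},\tau_{\rm B},\tau_{\rm AB})^{\mathsf T}=\sum_zG_z\bar Y(z),\qquad
G_{ab}=\big(a-\tfrac12,\ b-\tfrac12,\ (2a-1)(2b-1)\big)^{\mathsf T}.
$$
Let $\hat Y_w(ab)=M_{wb}^{-1}\sum_{s:B_{ws}=b}Y_{ws}(ab)$, a function of $B_w$ alone. Define
$$
c_0=-(p_1/p_0)^{1/2},\qquad c_1=(p_0/p_1)^{1/2},\qquad u_w=c_{A_w},
$$
so that $1(A_w=a)/p_a=1+c_au_w$. The Horvitz–Thompson and Hájek estimators of $\bar Y(z)$ are
$$
\hat Y_{\rm ht}(z)=\frac1W\sum_w(1+c_au_w)\alpha_w\hat Y_w(z),\qquad
\hat Y_{\rm haj}(z)=\frac{\hat Y_{\rm ht}(z)}{\hat 1_a},\qquad
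\hat 1_a=1+\frac{c_a}W\sum_wu_w\alpha_w .
$$
The ratio is defined arbitrarily if $\hat 1_a=0$. Put $\hat\tau_*=\sum_zG_z\hat Y_*(z)$ for $*={\rm ht},{\rm haj}$. As in SZL, the estimators keep these weights when the design changes.

Let $e_w(z)=\bar M^{1/2}\alpha_w\{\hat Y_w(z)-\bar Y_w(z)\}$ and $\xi_w=\sum_{z=(ab)}c_aG_ze_w(z)$. Expanding the product gives
$$
\sqrt N(\hat\tau_{\rm ht}-\tau)=T_A+T_B+T_\times ,\tag{1}
$$
where
$$
T_A=\frac{\bar M^{1/2}}{\sqrt W}\sum_{w,z}c_aG_zu_w\alpha_w\bar Y_w(z),\qquad
T_B=\frac1{\sqrt W}\sum_{w,z}G_ze_w(z),\qquad
T_\times=\frac1{\sqrt W}\sum_wu_w\xi_w .
$$
The first term depends only on $A$, and the second only on $B$. The cross term $T_\times$ has classic covariance
$$
V_\times=W^{-1}\sum_w\operatorname{cov}_0(\xi_w).
$$
We scale by $\sqrt N$ so that this term remains visible when the whole plots grow.

**Condition 1.** (i) $p_1$ has a limit in $(0,1)$, the $q_{wb}$ are uniformly bounded away from zero, and $W^{-1}\sum_w\alpha_w^2=O(1)$. (ii) For each $z$, $W^{-1}\sum_w\alpha_w^2M_w^{-1}\sum_sY_{ws}^4(z)=O(1)$, and $V_\times$ converges.

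For covariates $x_{ws}\in\mathbb R^L$, define $\bar x_w$ and $\hat x_w(b)$ as for the outcomes. Put
$$
Z_w=\bar M^{1/2}\alpha_w\{\hat x_w(1)-\hat x_w(0)\},\qquad C_w=\operatorname{cov}_0(Z_w),\qquad C=W^{-1}\sum_wC_w .
$$
The covariate counterparts of the three terms in (1) are
$$
X_A=\frac{\bar M^{1/2}}{\sqrt W}\sum_wu_w\alpha_w\bar x_w,\qquad
X_B=\frac1{\sqrt W}\sum_wZ_w,\qquad
X_\times=\frac1{\sqrt W}\sum_wu_wZ_w .
$$
Let $D_A$, $D_B$ and $D_\times=X_\times^{\mathsf T}C^{-1}X_\times$ be their Mahalanobis distances from zero under $P_0$, whenever the covariances are invertible.

**Condition 2.** Condition 1(i) holds, $W^{-1}\sum_w\alpha_w^2M_w^{-1}\sum_s\|x_{ws}\|^4=O(1)$, and $C$ has an invertible limit.

We also write $V_\times$ and $C$ for the limits. Define the *relative interaction imbalance* of a design $P$ as
$$
\rho(P)=L^{-1}E_P(D_\times),
$$
so that $\rho(P_0)=1$. To interpret it, suppose that $Y_{ws}(z)=\beta^{\mathsf T}x_{ws}$ for all $z$. The interaction coordinate of (1) is then exactly $(p_0p_1)^{-1/2}\beta^{\mathsf T}X_\times$. Hence $\rho(P)$ is the ratio of the mean squared errors under $P$ and $P_0$, averaged over a $C$-orthonormal basis of slopes $\beta$.

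We call Conditions 1 and 2 of SZL the *SZL conditions*. They imply ours along a subsequence. Let $\hat\tau_{{\rm ht},x}\in\mathbb R^{3L}$ be the estimator $\hat\tau_{\rm ht}$ applied to the covariates. Under the SZL conditions and $P_0$, their Theorem 1 states that $\sqrt W(\hat\tau_{\rm ht}-\tau,\hat\tau_{{\rm ht},x})$ is asymptotically centered normal. The covariance of the second block converges to the corresponding, invertible, block of the limit. The *SZL scheme* accepts $(A,B)$ when the Mahalanobis distance of $\hat\tau_{{\rm ht},x}$ is at most $\chi^2_{3L,\pi}$. It has $\rho\to r_{3L}(\pi)$.

## 3 Stagewise rerandomization in split-plot designs

### 3.1 Rerandomization schemes

A *rerandomization* of a law is the output of rejection sampling from it, with any acceptance rule. The following definition allows the two stages to share some information $R$.

**Definition 1.** A sequence of designs is *separable* if $A$ and $B$ are conditionally independent given a finitely valued variable $R$ such that

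(a) $E\,\mathrm{KL}(\nu_R\,\|\,\nu_0)=o(W)$, where $\nu_R$ is the law of $B$ given $R$;

(b) $\lim_{K\to\infty}\limsup_{W\to\infty}W^{-1}E\operatorname{tr}(\Gamma_R-KI)_+=0$, where $\Gamma_R=E(uu^{\mathsf T}\mid R)$.

Let $\Gamma=E(uu^{\mathsf T})$. Its norm is the worst-case inflation of mean squared error by the whole-plot design, relative to independent assignment (Efron, 1971; Harshaw et al., 2024). Requirement (b) asks only that the eigenvalues be uniformly integrable. Some such requirement is necessary, since a deterministic $A$ is independent of $B$, yet $B$ can be balanced against it.

**Proposition 1.** *Suppose that $p_1$ has a limit in $(0,1)$. The following designs are separable.*

*(i) The stages are independent, $\|\Gamma\|=O(1)$, and $B$ follows a rerandomization of $\nu_0$ with acceptance probability $e^{-o(W)}$.*

*(ii) The design is a rerandomization of $P_0$ with acceptance probability $e^{-o(W)}$. Its rule depends on one of the two allocations only through a statistic with $e^{o(W)}$ possible values.*

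Part (i) includes matched pairs of whole plots and the Gram–Schmidt walk design with a fixed positive robustness parameter. Part (ii) includes every independent pair of stagewise rerandomizations with acceptance probabilities $e^{-o(W)}$. It also allows the subplot criterion to use a fixed number of whole-plot balance statistics, each recorded to $o(W)$ digits.

### 3.2 Asymptotic distribution

**Theorem 1.** *Under Condition 1 and a separable design, for $*={\rm ht},{\rm haj}$, the probability space can be extended so that*
$$
\sqrt N(\hat\tau_*-\tau)=V_\times^{1/2}\epsilon+\Delta_W+o_{\mathbb P}(1),
$$
*where $\epsilon\sim\mathcal N(0,I_3)$ is independent of the random vector $\Delta_W$. Under Condition 2 and a separable design, $C^{-1/2}X_\times$ has the same representation with an $\mathcal N(0,I_L)$ normal term.*

The design determines $\Delta_W$, which need not converge, but it has no effect on the normal term. The potential outcomes are fixed, so the theorem also covers acceptance rules computed from them.

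**Corollary 1.** *Assume Condition 1 and a separable design.*

*(i) For $*={\rm ht},{\rm haj}$, every closed symmetric convex set $\mathcal K\subset\mathbb R^3$, and every $g\in\mathbb R^3$,*
$$
\limsup\operatorname{pr}\{\sqrt N(\hat\tau_*-\tau)\in\mathcal K\}\le\operatorname{pr}(V_\times^{1/2}\epsilon\in\mathcal K),\qquad
\liminf NE\{g^{\mathsf T}(\hat\tau_*-\tau)\}^2\ge g^{\mathsf T}V_\times g .
$$

*(ii) Suppose that the effects are constant, $Y_{ws}(z)=y_{ws}+\theta_z$, and that $(V_\times)_{33}>0$. For every $t>0$,*
$$
\limsup\operatorname{pr}\big(\sqrt N|\hat\tau_{\rm haj,AB}-\tau_{\rm AB}|\le t\big)\le\lim P_0\big(\sqrt N|\hat\tau_{\rm haj,AB}-\tau_{\rm AB}|\le t\big).
$$

Thus, with constant effects, no separable design improves the asymptotic precision of the Hájek interaction estimator. By contrast, if $y_{ws}$ is linear in $x_{ws}$, adjusting for $X_\times$ in the analysis removes its whole first-order error. The usual correspondence between strict rerandomization and covariate adjustment therefore fails for separable designs.

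## 4 Balancing the cross term

### 4.1 Adding a joint acceptance step

We now use a separable design to propose candidates, and accept or reject each pair $(A,B)$ by an unrestricted rule.

**Theorem 2.** *Assume Condition 2, and let $P'$ be separable.*

*(i) If $P$ is a rerandomization of $P'$ whose acceptance probability has lower limit at least $\pi\in(0,1]$, then $\liminf\rho(P)\ge r_L(\pi)$.*

*(ii) If $P$ is any sequence of designs with $\limsup\rho(P)\le t\in(0,1)$, then $\liminf\mathrm{KL}(P\,\|\,P')\ge Lj(t)/2$.*

*Both bounds are attained with $P'=P_0$. For (i), accept when $D_\times\le\chi^2_{L,\pi}$. For (ii), accept with probability $\exp\{-(t^{-1}-1)D_\times/2\}$.*

Better separable candidates therefore do nothing for the cross term. They can, however, take over the rest of the balancing. Consider the following *three-step scheme*.

1. Draw $A$ from $\mu_0$ until $D_A\le\delta_W$.
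2. Independently, draw $B$ from $\nu_0$ until $D_B\le\delta_W$.
3. Accept the pair if $D_\times\le\chi^2_{L,\pi}$, and otherwise start again.

This combines the tiered criteria of Li et al. (2020) with the vanishing thresholds of Wang and Li (2022).

**Corollary 2.** *Assume the SZL conditions, and let all $q_{w1}$ equal a fixed $q$. There are positive semi-definite matrices $\Sigma^\perp,\Sigma_A,\Sigma_B,\Sigma_\times$ such that the limit law of $\sqrt W(\hat\tau_{\rm ht}-\tau)$ under the SZL scheme has covariance*
$$
\Sigma^\perp+r_{3L}(\pi)(\Sigma_A+\Sigma_B+\Sigma_\times).
$$
*If $\delta_W\to0$ slowly enough, then steps 1 and 2 form a separable design, step 3 has limiting acceptance probability $\pi$, and the limit law under the three-step scheme has covariance*
$$
\Sigma^\perp+r_L(\pi)\Sigma_\times .
$$

With this extra stagewise selection, SZL's factor falls to zero on two components and to $r_L(\pi)$ on the third. By Theorem 2, the last factor cannot be lowered uniformly over outcomes. With $\pi=1$ and $Y_{ws}(z)=\beta_z^{\mathsf T}x_{ws}$, the same scheme has $\sqrt N(\hat\tau_{\rm ht}-\tau)\rightsquigarrow\mathcal N(0,V_\times)$. The covariance in Theorem 1 is therefore sharp.

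### 4.2 Independent stages with exponentially small acceptance

The stages can remain independent if the subplot stage is selective enough. For example, one can rerandomize within every large whole plot. This is easy to implement, although the overall acceptance probability is exponentially small. We now find the optimal exponent over all subplot designs.

Fix any whole-plot design. Let $\Lambda$ be the $WL\times WL$ matrix with blocks
$$
\Lambda_{ww'}=\Gamma_{ww'}\,C_w^{1/2}C^{-1}C_{w'}^{1/2}.
$$

**Condition 3.** (i) Every $C_w$ is invertible, and the within-whole-plot leverages vanish:
$$
\max_{w,s}\,(x_{ws}-\bar x_w)^{\mathsf T}\Big\{\sum_{s'}(x_{ws'}-\bar x_w)(x_{ws'}-\bar x_w)^{\mathsf T}\Big\}^{-1}(x_{ws}-\bar x_w)\to0 .
$$
(ii) The empirical distribution of the eigenvalues of $\Lambda$ converges weakly to a distribution $F$.

Part (i) forces $\min_wM_w\to\infty$, but at no particular rate. Define
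$$
J_F(t)=\frac12\sup_{s\ge0}\Big\{\int\log(1+s\lambda)\,dF(\lambda)-st\Big\}.
$$

**Theorem 3.** *Assume Conditions 2 and 3. Let $B\sim\nu$ be independent of $A$, and let $0<t<\int\lambda\,dF(\lambda)$.*

*(i) If $\limsup\rho\le t$, then $\mathrm{KL}(\nu\,\|\,\nu_0)\ge WL\{J_F(t)-o(1)\}$. If $\nu$ is also a rerandomization of $\nu_0$, its acceptance probability is at most*
$$
\exp\{-WLJ_F(t)+o(W)\}.\tag{2}
$$

*(ii) If $\|\Lambda\|=O(1)$, the rule that accepts $B$ when $E(D_\times\mid B)\le Lt$ has $\rho\le t$ and acceptance probability (2).*

If the $C_w$ are equal, $F$ is the limiting spectral distribution of $\Gamma$. For every rerandomization of $\mu_0$ with acceptance probability $e^{-o(W)}$, it is a point mass at one by Lemma S2. Then $J_F(t)=j(t)/2$. For matched pairs, $F$ puts equal mass at zero and two, and $J_F(t)=j(t)/4$.

Theorems 2 and 3 thus give the exact cost of independence when the $C_w$ are equal and the whole plots are large and completely randomized. Reaching imbalance $t$ takes relative entropy $Lj(t)/2$ with a joint rule, and asymptotically $W$ times as much with a rule on $B$ alone.

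### 4.3 Independent stages with classic marginals

The last result has no restriction on entropy. Let $\lambda_A=\|\Gamma\|$. Let $\lambda_B$ be the smallest constant such that
$$
\operatorname{var}\Big(\sum_{w,s}y_{ws}B_{ws}\Big)\le\lambda_B\operatorname{var}_0\Big(\sum_{w,s}y_{ws}B_{ws}\Big)\quad\text{for all }(y_{ws}).
$$

**Theorem 4.** *Suppose that $A$ and $B$ are independent, and that each $A_w$ and each $B_w$ has its classic marginal law. For every $W$,*
$$
N\operatorname{cov}(\hat\tau_{\rm ht})\ \ge\ \operatorname{cov}(T_\times)\ \ge\ \{1-(\lambda_A-1)(\lambda_B-1)\}V_\times .
$$
*If $p_1=1/2$ and the whole plots come in identical pairs, then for all $\lambda_A,\lambda_B\in[1,2]$ some such design attains equality in the second inequality.*

When $M_w=2$, the assumption on $B_w$ says only that each subplot is treated with probability one half. Allowing a worst-case variance inflation of $10\%$ at each stage reduces the cross covariance by at most $1\%$. Removing it requires a factor of at least two at one stage.

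The design with $\lambda_A=\lambda_B=2$ cancels the cross term within each pair. For bounded $M_w$, using it on a fraction $\eta$ of the pairs costs relative entropy $O(\eta W)$. Hence $o(W)$ in Definition 1(a) cannot be replaced by any positive multiple of $W$.

## 5 Numerical examples

The values below are evaluations of the limiting formulas, not simulations. Take $L=2$ and $\pi=0.01$, as in the data illustration of SZL.

| Design | Limiting $\rho$ |
|---|---|
| Classic randomization | $1$ |
| Any separable design | at least $1$ |
| SZL scheme | $r_6(0.01)\approx0.11$ |
| Best joint step after any separable design | $r_2(0.01)\approx0.005$ |

Now take independent stages and large whole plots with equal $C_w$. To reach $\rho=0.1$, the best subplot acceptance probability is about $e^{-1.40W}$ with completely randomized whole plots. It is about $e^{-0.70W}$ with matched pairs.

The cross term also affects main effects. Let $L=1$, $q_{w1}=1/2$ and $Y_{ws}(ab)=(2b-1)(x_{ws}-\bar x_w)$. Factor A has no effect, and the effect of factor B varies with the covariate. Then $e_w(z)=Z_w/2$ for all $z$, so $T_A=T_B=0$ and
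$$
\sqrt N(\hat\tau_{\rm ht,A}-\tau_{\rm A})=(4p_0p_1)^{-1/2}X_\times .
$$
Under Condition 2, no separable design asymptotically improves this estimator of the whole-plot effect.

## 6 Discussion

Joint acceptance is essential to the gain established by SZL. Separable designs can remove the explained part of the two single-stage errors, but they cannot reduce the cross term. An experimenter who wants to reduce it can let the subplot criterion see the whole-plot allocation, balance within individual whole plots when they are large enough, or adjust for $X_\times$ in the analysis.

Our lower bounds concern covariate balance and the unadjusted estimators, so they do not limit covariate adjustment. We have not determined the analogue of $J_F$ for bounded whole-plot sizes.

# Supplementary material

## S1 Proofs

We use the following known results. For (i) and (ii), see also Boucheron et al. (2013, Chapters 4 and 8).

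**Lemma S1.**

*(i) (Marton, 1986.) Let $Q$ be a product law on a product of $W$ finite sets. Any law $P$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\{W\,\mathrm{KL}(P\|Q)/2\}^{1/2}$.*

*(ii) (Entropy inequality.) For laws on a finite set and any function $f$, $E_Pf\le\mathrm{KL}(P\|Q)+\log E_Qe^f$.*

*(iii) (Anderson, 1955.) If $U$ is centered normal and $\mathcal K$ is closed, symmetric and convex, then $\operatorname{pr}(U+v\in\mathcal K)\le\operatorname{pr}(U\in\mathcal K)$ for all $v$.*

*(iv) (Strassen, 1965.) Two laws on $\mathbb R^k$ at Prokhorov distance less than $\eta$ have a coupling $(U,U')$ with $\operatorname{pr}(\|U-U'\|>\eta)\le\eta$.*

A rerandomization $P$ of $Q$ with acceptance probability $\pi$ has $dP/dQ\le1/\pi$. Therefore
$$
\mathrm{KL}(P\|Q)\le\log(1/\pi).\tag{S1}
$$
Throughout, $\bar c=\max(|c_0|,c_1)=O(1)$.

### S1.1 Proof of Proposition 1

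**Lemma S2.** *Let $\mu_R$ be the law of $A$ given $R$. If $E\,\mathrm{KL}(\mu_R\|\mu_0)=o(W)$, then $E\operatorname{tr}|\Gamma_R-I|=o(W)$.*

*Proof.* The law $\mu_0$ is the product Bernoulli$(p_1)$ law conditioned on its modal total, an event of probability at least $1/(W+1)$. Replacing $\mu_0$ by that product law therefore adds at most $\log(W+1)$ to the relative entropy.

Apply Lemma S1(i) given $R$, followed by Jensen's inequality. This yields $u'\in\{c_0,c_1\}^W$ with $E(u'u'^{\mathsf T}\mid R)=I$ and $E\|u-u'\|^2=o(W)$. Let $Q_R$ be the matrix sign of $\Gamma_R-I$, so that $\|Q_R\|\le1$. Then
$$
E\operatorname{tr}|\Gamma_R-I|=E\{(u-u')^{\mathsf T}Q_R(u+u')\}\le2\bar c\sqrt W\,(E\|u-u'\|^2)^{1/2}=o(W).\qquad\square
$$

*Proof of Proposition 1.* For (i), take $R$ constant and use (S1).

For (ii), let $R$ be the statistic. Given $R$, the joint mass function factorizes, so $A$ and $B$ are conditionally independent. Let $\nu$ be the marginal law of $B$. By (S1) and data processing, $\mathrm{KL}(\nu\|\nu_0)=o(W)$. Hence, with $I(\cdot\,;\cdot)$ denoting mutual information,
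$$
E\,\mathrm{KL}(\nu_R\|\nu_0)=\mathrm{KL}(\nu\|\nu_0)+I(B;R)\le o(W)+\mathcal H(R)=o(W).
$$
The same argument applies to $A$. Lemma S2 then gives (b), since $\operatorname{tr}(\Gamma_R-KI)_+\le\operatorname{tr}|\Gamma_R-I|$ for $K\ge1$. $\square$

### S1.2 Proof of Theorem 1

Call functions $e_w=e_w(B_w)\in\mathbb R^k$, with $k$ fixed, *regular* if $E_0e_w=0$ and $W^{-1}\sum_wE_0\|e_w\|^4=O(1)$.

**Lemma S3.** *The vectors $(e_w(z))_z$ and $\xi_w$ are regular under Condition 1. The vectors $Z_w$ are regular under Condition 2.*

*Proof.* The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus
$$
E_0\{\hat Y_w(z)-\bar Y_w(z)\}^4\le\frac3{M_{wb}^2M_w}\sum_s\{Y_{ws}(z)-\bar Y_w(z)\}^4\le\frac{48}{M_{wb}^2M_w}\sum_sY_{ws}^4(z).
$$
Since $M_{wb}=q_{wb}\alpha_w\bar M$, we get $E_0e_w^4(z)\le48q_{wb}^{-2}\alpha_w^2M_w^{-1}\sum_sY_{ws}^4(z)$. The same bound applies to each covariate, and bounded linear combinations preserve regularity. $\square$

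The next lemma is the main step. It replaces $B$ in the cross term by a classic allocation, up to a correction independent of that allocation.

**Lemma S4.** *Let the $e_w$ be regular and the design separable. On an extended space there are a finitely valued $S$ and an allocation $B^*\sim\nu_0$, independent of $(A,S)$, such that for some functions $h_W$ and $f_W$,*
$$
\frac1{\sqrt W}\sum_we_w(B_w)=h_W(S)+o_{\mathbb P}(1),
$$
$$
\frac1{\sqrt W}\sum_wu_we_w(B_w)=\frac1{\sqrt W}\sum_wu_we_w(B_w^*)+f_W(A,S)+o_{\mathbb P}(1).
$$

*Proof.* All auxiliary variables are generated from $(B,R)$ and fresh randomness. Together with $B$, they are therefore conditionally independent of $A$ given $R$.

*Step 1: a first coupling.* Apply Lemma S1(i) given $R$. This yields $B'$ with law $\nu_0$ given $R$ such that $\omega_w=\operatorname{pr}(B_w\ne B_w')$ satisfies $\sum_w\omega_w=o(W)$.

Put $d_w=e_w(B_w)-e_w(B_w')$. Round each coordinate of $d_w$ to an adjacent integer, independently and without bias, to obtain $m_w\in\mathbb Z^k$. Integers are left unchanged, so $m_w=0$ when $B_w=B'_w$. Given $(A,B,B')$, the rounding errors are independent and centered. Hence
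$$
E\Big\|W^{-1/2}\sum_wu_w(d_w-m_w)\Big\|^2\le\bar c^2kW^{-1}\sum_w\omega_w\to0.\tag{S2}
$$
Let $m_0$ be $W^{1/2}\sum_we_w(B_w)$ with each coordinate rounded toward zero. Set
$$
S=(m_0,m_1,\dots,m_W),\qquad h_W(S)=m_0/W,\qquad f_W(A,S)=W^{-1/2}\sum_{w\ge1}u_wm_w .
$$
The first assertion holds with error at most $\sqrt k/W$.

*Step 2: $S$ has entropy $o(W)$.* Put $\ell_w=\log(1+\|e_w\|)$ and fix $K>0$. We have $e^{(\ell_w-K)_+}\le1+e^{-K}(1+\|e_w\|)$. Lemma S1(ii), applied given $R$, yields
$$
\sum_wE\{\ell_w(B_w)-K\}_+\le E\,\mathrm{KL}(\nu_R\|\nu_0)+e^{-K}\sum_wE_0(1+\|e_w\|)=o(W)+e^{-K}O(W).\tag{S3}
$$
The $O(W)$ term does not depend on $K$, and the same bound holds for $B'$.

The rounding satisfies $E(|m_{wi}|\mid d_w)=|d_{wi}|$. By Jensen's inequality, for $w\ge1$,
$$
E\log(1+|m_{wi}|)\le E\log(1+\|d_w\|)\le2K\omega_w+E\{\ell_w(B_w)-K\}_++E\{\ell_w(B_w')-K\}_+ .
$$
Also,
$$
\log(1+|m_{0i}|)\le\tfrac32\log W+K+\sum_w\{\ell_w(B_w)-K\}_+ .
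$$
Sum these bounds, use (S3), and let $W\to\infty$ and then $K\to\infty$. This shows that $\sum_{w=0}^W\sum_iE\log(1+|m_{wi}|)=o(W)$.

For $\beta>1$, compare each $m_{wi}$ with the law on $\mathbb Z$ proportional to $(1+|v|)^{-\beta}$. Nonnegativity of relative entropy and subadditivity of entropy give
$$
\mathcal H(S)\le\beta\sum_{w=0}^W\sum_iE\log(1+|m_{wi}|)+k(W+1)\log\sum_{v\in\mathbb Z}(1+|v|)^{-\beta}.
$$
The last logarithm tends to zero as $\beta\to\infty$. Therefore $\mathcal H(S)=o(W)$.

*Step 3: a second coupling.* Since $B'\sim\nu_0$ given $R$,
$$
E\,\mathrm{KL}\{\operatorname{law}(B'\mid R,S)\,\|\,\nu_0\}=I(B';S\mid R)\le\mathcal H(S)=o(W).
$$
Apply Lemma S1(i) given $(R,S)$. We obtain $B^*$ with law $\nu_0$ given $(R,S)$ and $\sum_w\operatorname{pr}(B_w'\ne B_w^*)=o(W)$. Because $A$ is independent of $(S,B^*)$ given $R$, the law of $B^*$ given $(R,S,A)$ is also $\nu_0$. Thus $B^*$ is independent of $(A,S)$.

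*Step 4: the second coupling has negligible error.* Fix a coordinate $i$, and put $g_w=e_{wi}(B_w')-e_{wi}(B_w^*)$. Both allocations have law $\nu_0$. By the Cauchy–Schwarz inequality,
$$
E\|g\|^2\le\Big\{\sum_w\operatorname{pr}(B_w'\ne B_w^*)\Big\}^{1/2}\Big(16\sum_wE_0e_{wi}^4\Big)^{1/2}=o(W).
$$
Write $\Gamma_R^K=(\Gamma_R-KI)_+$. Since $u$ and $g$ are independent given $R$,
$$
E(u^{\mathsf T}g)^2=E(g^{\mathsf T}\Gamma_Rg)\le KE\|g\|^2+E(g^{\mathsf T}\Gamma_R^Kg).
$$
Given $R$, each of the vectors $(e_{wi}(B_w'))_w$ and $(e_{wi}(B_w^*))_w$ has independent centered coordinates. Moreover, $0\le(\Gamma_R^K)_{ww}\le(\Gamma_R)_{ww}\le\bar c^2$. Consequently
$$
E(g^{\mathsf T}\Gamma_R^Kg)\le4\sum_wE\{(\Gamma_R^K)_{ww}\}\,E_0e_{wi}^2\le4\bar c\,(E\operatorname{tr}\Gamma_R^K)^{1/2}\Big(\sum_wE_0e_{wi}^4\Big)^{1/2}.
$$
Divide by $W$, and let $W\to\infty$ and then $K\to\infty$. Definition 1(b) gives $W^{-1}E(u^{\mathsf T}g)^2\to0$.

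Finally,
$$
e_w(B_w)=e_w(B_w^*)+m_w+(d_w-m_w)+\{e_w(B_w')-e_w(B_w^*)\}.
$$
Equation (S2) and Step 4 control the contributions of the last two terms. $\square$

Definition 1(b) also gives $\|\Gamma\|=o(W)$, because $\|\Gamma\|\le K+E\operatorname{tr}\Gamma_R^K$ for every $K$. Hence, for constants $v_w$ with $\sum_wv_w^2=O(W)$,
$$
E\Big(W^{-1}\sum_wu_wv_w\Big)^2\le W^{-2}\|\Gamma\|\sum_wv_w^2\to0.\tag{S4}
$$

**Lemma S5.** *Let the design be separable and the $\xi_w$ regular, with $W^{-1}\sum_w\operatorname{cov}_0(\xi_w)\to V$. Let $S$ be finitely valued, and let $B^*\sim\nu_0$ be independent of $(A,S)$. On an extended space,*
$$
W^{-1/2}\sum_wu_w\xi_w(B_w^*)=V^{1/2}\epsilon+o_{\mathbb P}(1),
$$
*with $\epsilon$ standard normal and independent of $(A,S)$.*

*Proof.* Given $(A,S)$, the normalized summands are independent and centered. Their fourth moments sum to $O(W^{-1})$, uniformly. Since $c_0c_1=-1$, we have $u_w^2=1+(c_0+c_1)u_w$. By (S4), the conditional covariance $W^{-1}\sum_wu_w^2\operatorname{cov}_0(\xi_w)$ tends to $V$ in probability.

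Lyapunov's theorem now shows that the Prokhorov distance between the conditional law and $\mathcal N(0,V)$ tends to zero in probability. Apply Lemma S1(iv) for each value of $(A,S)$. The coupled normal vector has the same conditional law for all these values, so it is independent of $(A,S)$. $\square$

*Proof of Theorem 1.* Apply Lemma S4 to $(e_w(z))_z$ and Lemma S5 to $\xi_w$. In (1), $T_A$ is a function of $A$. Up to $o_{\mathbb P}(1)$, $T_B$ is a function of $S$, and $T_\times$ is $V_\times^{1/2}\epsilon$ plus a function of $(A,S)$. Let $\Delta_W$ collect the functions of $(A,S)$. This proves the result for $\hat\tau_{\rm ht}$.

For the Hájek estimator, when $\hat 1_a\neq0$,
$$
\sqrt N\{\hat Y_{\rm haj}(z)-\bar Y(z)\}=\frac1{\hat 1_a\sqrt W}\sum_w\Big[c_a\bar M^{1/2}u_w\alpha_w\{\bar Y_w(z)-\bar Y(z)\}+e_w(z)+c_au_we_w(z)\Big].\tag{S5}
$$
The factor $\hat 1_a$ is a function of $A$, and it tends to one in probability by (S4). By Lemma S4, the right side is a function of $(A,S)$ plus
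$$
\hat 1_a^{-1}c_aW^{-1/2}\sum_wu_we_w^*(z)+o_{\mathbb P}(1),
$$
where $e_w^*(z)$ is $e_w(z)$ evaluated at $B_w^*$. This normalized sum has bounded second moment, so the factor $\hat 1_a^{-1}$ can be dropped from it. Multiply by $G_z$, sum over $z$, and apply Lemma S5.

For the covariate statement, apply Lemmas S4 and S5 to $C^{-1/2}Z_w$. $\square$

Taking $B^*=B$ and $S$ constant in Lemma S5 also gives, under the respective conditions,
$$
T_\times\rightsquigarrow\mathcal N(0,V_\times),\qquad D_\times\rightsquigarrow\chi^2_L\qquad\text{under }P_0.\tag{S6}
$$

### S1.3 Proof of Corollary 1

Let $\mathcal K^\eta$ be the closed $\eta$-neighborhood of $\mathcal K$. Theorem 1 and Lemma S1(iii), applied given $\Delta_W$, bound the upper limit in (i) by $\operatorname{pr}(V_\times^{1/2}\epsilon\in\mathcal K^\eta)$. Let $\eta\downarrow0$. For the mean squared error, apply this bound to the sets $\{v:|g^{\mathsf T}v|\le t\}$ and integrate the tail probabilities using Fatou's lemma.

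For (ii), $\bar Y_w(z)-\bar Y(z)$ does not depend on $z$, and $e_w(ab)$ does not depend on $a$. Put $v_w=e_w(a1)-e_w(a0)$. By (S5),
$$
\sqrt N(\hat\tau_{\rm haj,AB}-\tau_{\rm AB})=\sum_{a=0}^1\frac{2a-1}{\hat 1_a\sqrt W}\sum_w(1+c_au_w)v_w .
$$
Under $P_0$, both normalized inner sums are bounded in probability. The expression therefore equals $(c_1-c_0)W^{-1/2}\sum_wu_wv_w+o_{\mathbb P}(1)$, whose leading term is the third coordinate of $T_\times$. Combine (S6) with part (i). $\square$

### S1.4 Proof of Theorem 2

(i) Theorem 1 and Lemma S1(iii) give $\limsup P'(D_\times\le y)\le\operatorname{pr}(\chi^2_L\le y)$. The density of $P$ relative to $P'$ is at most the reciprocal of the acceptance probability. Thus
$$
\limsup P(D_\times\le y)\le\pi^{-1}\operatorname{pr}(\chi^2_L\le y).
$$
By Fatou's lemma,
$$
\liminf E_PD_\times\ge\int_0^\infty\{1-\pi^{-1}\operatorname{pr}(\chi^2_L\le y)\}_+\,dy=E(\chi^2_L\mid\chi^2_L\le\chi^2_{L,\pi})=Lr_L(\pi).
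$$
For $\pi<1$, attainment follows from (S6), since $D_\times$ is bounded on the acceptance event. For $\pi=1$, it follows from $\rho(P_0)=1$.

(ii) Put $s=t^{-1}-1$. For $\epsilon\sim\mathcal N(0,I_L)$ and any fixed $v$,
$$
Ee^{-s\|\epsilon+v\|^2/2}=t^{L/2}e^{-st\|v\|^2/2}\le t^{L/2}.
$$
The integrand is a bounded Lipschitz function of $\epsilon+v$, so Theorem 1 gives $\limsup E_{P'}e^{-sD_\times/2}\le t^{L/2}$. By Lemma S1(ii),
$$
\mathrm{KL}(P\|P')\ge-\tfrac12sL\rho(P)-\log E_{P'}e^{-sD_\times/2}\ge\tfrac12Lj(t)-o(1).
$$
For the stated rule, the first inequality is an equality. By (S6), $E_0e^{-sD_\times/2}\to t^{L/2}$ and $E_0(D_\times e^{-sD_\times/2})\to Lt^{L/2+1}$. Hence $\rho(P)\to t$ and $\mathrm{KL}(P\|P_0)\to Lj(t)/2$. $\square$

### S1.5 Proof of Corollary 2

Let $\bar x$ be the overall covariate mean. With constant $q$, we have $\bar M^{1/2}\alpha_w\{\hat x_w(b)-\bar x_w\}=(b-q)Z_w$. Therefore
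$$
\sqrt N\{\hat x_{\rm ht}(ab)-\bar x\}=c_aX_A+(b-q)X_B+c_a(b-q)X_\times .
$$
The four functions $1$, $c_a$, $b-q$ and $c_a(b-q)$ of $(a,b)$ are linearly independent, also in the limit. The three factorial contrasts jointly annihilate only the constants. Thus $\sqrt N\hat\tau_{{\rm ht},x}$ is an invertible linear transform of $(X_A,X_B,X_\times)$, and the transform has an invertible limit.

These three vectors are uncorrelated under $P_0$, because $u$ and $(Z_w)_w$ are independent and centered. The SZL distance is therefore $D_A+D_B+D_\times$.

By Theorem 1 of SZL, the three standardized vectors converge under $P_0$ to independent $\mathcal N(0,I_L)$ vectors $\epsilon_A,\epsilon_B,\epsilon_\times$. Jointly with them,
$$
\sqrt W(\hat\tau_{\rm ht}-\tau)\rightsquigarrow(\Sigma^\perp)^{1/2}\epsilon+\Phi_A\epsilon_A+\Phi_B\epsilon_B+\Phi_\times\epsilon_\times ,
$$
where the $\Phi$'s are the regression coefficients in the normal limit and $\epsilon$ is an independent standard normal vector. Set $\Sigma_A=\Phi_A\Phi_A^{\mathsf T}$, and define $\Sigma_B$ and $\Sigma_\times$ likewise.

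A standard normal vector in $\mathbb R^k$, conditioned on the centered ball of probability $\pi$, has covariance $r_k(\pi)I_k$. Taking $k=3L$ gives the first formula.

For fixed $\delta>0$, the three-step scheme is $P_0$ conditioned on
$$
\{D_A\le\delta,\ D_B\le\delta,\ D_\times\le\chi^2_{L,\pi}\}.
$$
In the limit, this event has positive probability and a null boundary, so the conditional laws converge. As $\delta\downarrow0$, the terms in $\epsilon_A$ and $\epsilon_B$ vanish. A diagonal argument gives the second formula, and the acceptance probability of step 3, whenever $\delta_W\to0$ slowly enough. For such sequences, steps 1 and 2 have acceptance probabilities $e^{-o(W)}$, so Proposition 1(ii) gives separability.

It remains to check the remark after the corollary. The interaction block of $W\operatorname{cov}_0(\hat\tau_{{\rm ht},x})$ is $C/(p_0p_1\bar M)$, and $C$ is bounded by Lemma S3. The SZL conditions thus force $\bar M=O(1)$, so $X_A$ and $X_B$ have bounded classic covariances. For linear outcomes, $T_A$, $T_B$ and $T_\times$ are linear in $X_A$, $X_B$ and $X_\times$, respectively. With $\pi=1$, the first two vanish and the third keeps its classic limit. $\square$

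### S1.6 Proof of Theorem 3

Put $n=WL$. Let $U\in\mathbb R^n$ stack the vectors $U_w=C_w^{-1/2}Z_w$. Independence of the stages gives
$$
L^{-1}E(D_\times\mid B)=n^{-1}U^{\mathsf T}\Lambda U .
$$

We use Hájek's finite population central limit theorem (Li and Ding, 2017, Theorem 1) in the following form. Suppose that the sampling fraction stays away from zero and one, and that the largest squared deviation is negligible relative to the sum of squared deviations. Then the standardized sample mean is asymptotically normal.

By Condition 3(i) and the Cramér–Wold device, $U_w\rightsquigarrow\mathcal N(0,I_L)$ under $\nu_0$ along every sequence $w=w(W)$. The second moments agree, so the convergence holds in quadratic Wasserstein distance, uniformly in $w$. We can therefore couple each classic $B_w$ with $\gamma_w\sim\mathcal N(0,I_L)$, independently over $w$, so that
$$
\kappa_W=\max_wE_0\|U_w-\gamma_w\|^2\to0 .
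$$

*Part (i).* Fix $s,K>0$ and $\eta\in(0,1/2)$. Let $\Lambda_K$ be $\Lambda$ with its eigenvalues truncated at $K$. Define $\mathcal E=\{w:\|U_w-\gamma_w\|>\eta\}$. By independence and Markov's inequality, for large $W$,
$$
\operatorname{pr}(|\mathcal E|>\eta W)\le2^W(\kappa_W/\eta^2)^{\eta W}.
$$
This decays faster than any exponential in $W$.

For a fixed set $\mathcal J$ of at most $\eta W$ whole plots, let $\Pi$ project onto the orthogonal complement of the columns of $\Lambda_K^{1/2}$ belonging to $\mathcal J$. Its corank is at most $\eta n$. On $\{\mathcal E=\mathcal J\}$, we have $\|\Pi\Lambda_K^{1/2}(U-\gamma)\|^2\le K\eta^2n$. The inequality $\|v+v'\|^2\ge(1-\eta)\|v\|^2-\eta^{-1}\|v'\|^2$ then gives
$$
U^{\mathsf T}\Lambda U\ge\|\Pi\Lambda_K^{1/2}U\|^2\ge(1-\eta)\|\Pi\Lambda_K^{1/2}\gamma\|^2-K\eta n .
$$
Put $s'=s(1-\eta)$. Gaussian integration and eigenvalue interlacing give
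$$
Ee^{-s'\|\Pi\Lambda_K^{1/2}\gamma\|^2/2}=\det(I+s'\Pi\Lambda_K\Pi)^{-1/2}\le(1+sK)^{\eta n/2}\det(I+s'\Lambda_K)^{-1/2}.
$$
There are at most $e^{Wh(\eta)}$ sets $\mathcal J$, where $h$ is the binary entropy. Summing over them,
$$
E_0e^{-sU^{\mathsf T}\Lambda U/2}\le2^W(\kappa_W/\eta^2)^{\eta W}+e^{Wh(\eta)+sK\eta n/2}(1+sK)^{\eta n/2}\det(I+s'\Lambda_K)^{-1/2}.
$$
Let $W\to\infty$, then $\eta\downarrow0$, and then $K\to\infty$. We obtain
$$
\limsup n^{-1}\log E_0e^{-sU^{\mathsf T}\Lambda U/2}\le-\frac12\int\log(1+s\lambda)\,dF(\lambda).
$$
Lemma S1(ii) gives $\mathrm{KL}(\nu\|\nu_0)\ge-sn\rho/2-\log E_0e^{-sU^{\mathsf T}\Lambda U/2}$. Divide by $n$, take the lower limit, and optimize over $s$. This proves the entropy bound, and (2) follows from (S1).

*Part (ii).* Fix $t'\in(0,t)$, and choose $s>0$ with $\int\lambda(1+s\lambda)^{-1}dF(\lambda)=t'$. By concavity, this $s$ attains the supremum defining $J_F(t')$.

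Draw $\gamma\sim\mathcal N\{0,(I+s\Lambda)^{-1}\}$. Then draw each $B_w$ independently from its conditional law given $\gamma_w$ in the coupling above. Call the resulting law $\tilde\nu$. The same kernel maps $\mathcal N(0,I_n)$ to $\nu_0$, so data processing gives
$$
\mathrm{KL}(\tilde\nu\|\nu_0)\le\tfrac12\big[\log\det(I+s\Lambda)-s\operatorname{tr}\{\Lambda(I+s\Lambda)^{-1}\}\big]=nJ_F(t')+o(n).
$$

The covariance of each $\gamma_w$ now lies between $(1+s\|\Lambda\|)^{-1}I_L$ and $I_L$. Its density relative to $\mathcal N(0,I_L)$ is thus at most $(1+s\|\Lambda\|)^{L/2}=O(1)$. It follows that $E\|U-\gamma\|^2=O(W\kappa_W)=o(n)$.

The variable $n^{-1}\gamma^{\mathsf T}\Lambda\gamma$ has mean tending to $t'$ and variance $O(n^{-1})$. Since $\|\Lambda\|=O(1)$, we conclude that $n^{-1}U^{\mathsf T}\Lambda U\to t'$ in probability under $\tilde\nu$. The acceptance event $\mathcal A=\{U^{\mathsf T}\Lambda U\le nt\}$ therefore has $\tilde\nu(\mathcal A)\to1$.

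Data processing applied to the indicator of $\mathcal A$ gives
$$
\tilde\nu(\mathcal A)\log\{1/\nu_0(\mathcal A)\}\le\mathrm{KL}(\tilde\nu\|\nu_0)+\log2 .
$$
Hence $\liminf n^{-1}\log\nu_0(\mathcal A)\ge-J_F(t')$. The function $J_F$ is finite and convex on $(0,\infty)$, and so it is continuous there. Let $t'\uparrow t$. The law $\nu_0(\cdot\mid\mathcal A)$ has $\rho\le t$, so part (i) supplies the matching upper bound. $\square$

### S1.7 Proof of Theorem 4

The marginal assumptions make $u_w$ and $e_w(z)$ centered. Independence then makes the three terms of (1) uncorrelated, which proves the first inequality.

Fix $g\in\mathbb R^3$. Let $\Omega$ be the covariance matrix of $(g^{\mathsf T}\xi_w)_w$, and let $\Omega_0$ be its diagonal part. By the marginal assumptions, $\Omega_0$ is the classic covariance matrix, $\operatorname{tr}\Omega_0=Wg^{\mathsf T}V_\times g$, and $\Gamma_{ww}=1$. Each $g^{\mathsf T}\xi_w$ is affine in $B_w$, so $\Omega\le\lambda_B\Omega_0$.

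The product of two positive semi-definite matrices has nonnegative trace. Therefore
$$
0\le\operatorname{tr}\{(\lambda_AI-\Gamma)(\lambda_B\Omega_0-\Omega)\}=\operatorname{tr}(\Gamma\Omega)-(\lambda_A+\lambda_B-\lambda_A\lambda_B)\operatorname{tr}\Omega_0 .
$$
Since $\operatorname{var}(g^{\mathsf T}T_\times)=W^{-1}\operatorname{tr}(\Gamma\Omega)$, the second inequality follows.

For equality, treat the identical pairs $(w,w')$ independently, and draw $A_w$ and $B_w$ independently from their classic marginals. With probability $\lambda_A-1$, set $A_{w'}=1-A_w$, and otherwise draw $A_{w'}$ independently. Independently, with probability $\lambda_B-1$, set $B_{w'}=B_w$, and otherwise draw $B_{w'}$ independently. The number of treated whole plots is random unless $\lambda_A=2$.

Each block of $\Gamma$ has eigenvalues $\lambda_A$ and $2-\lambda_A$. By the Cauchy–Schwarz inequality, the subplot variance inflation is at most $\lambda_B$, with equality when the coefficients agree within pairs. Finally,
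$$
E(u_wu_{w'})=-(\lambda_A-1),\qquad E(\xi_w\xi_{w'}^{\mathsf T})=(\lambda_B-1)\operatorname{cov}_0(\xi_w).
$$
Summing over the pairs gives $\operatorname{cov}(T_\times)=\{1-(\lambda_A-1)(\lambda_B-1)\}V_\times$. $\square$
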